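# THREE PREDICTED GEOMETRIES SUFFICE AND TWO DO NOT: THE REGRET OF PLUG-IN NULL-EXPOSURE DECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An epistemic forward model predicts one information matrix per sensing action and scores it as though it were certain. We determine what this plug-in rule must lose under the null-exposure cost, and how many predicted matrices, or heads, remove the loss. The predictor is deterministic and knows the true conditional laws. Regret is worst-case over those laws, the query direction, and the subset of available actions. In every dimension $d\ge4$, with at least six actions, the optimal regret is exactly $1/2$ for one head, $1/4$ for two weighted heads, and $0$ for three. The three-head predictor is explicit. It reproduces every expected cost matrix up to a shared offset and a scale independent of $d$, whereas reproducing the matrix itself is known to require about $\log_2d$ heads. With equal weights, the optimal regret is $1/3$ for two heads and $\Theta(1/(nd))$ for $n\ge3$ heads. The threshold at three heads persists when the available actions are known in advance, provided $d\ge37$ and at least 38 actions are allowed.

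## 1 INTRODUCTION

A robot that moves around an occluder often does not know what it will find. The next view may resolve the depth of a target, its orientation, or both. The directions that an action makes identifiable are therefore random, even given the sensing history.

Anonymous (2027) formalizes this uncertainty as an epistemic predictive state, the conditional law of the post-action information matrix. Their epistemic forward model (EFO) replaces that law with one predicted matrix. They bound the resulting regret for a ridge cost. For null exposure, the primary cost in their pairwise decision experiment, they show that no bound vanishing uniformly with matrix error can hold. That counterexample concerns an eigenvalue crossing a threshold, and it leaves open what the best possible predictor could achieve. **How many geometries must a model predict per action before it can choose as well as the full predictive state?** The answer has three parts.

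First, we compute **the irreducible regret of one and two heads**. On a cost scale from zero to one, Theorem 1 gives the worst-case values $1/2$ and $1/4$. Both are reached with four state coordinates and six actions compared in pairs, the sizes used in the EFO benchmark. The lower bounds hold with perfect knowledge of the laws and do not use threshold crossings.

Second, we construct **a lossless three-head predictor** in every dimension. A single offset matrix is added to the rescaled costs of all actions. It changes no decision, but it moves every cost matrix into the set of convex combinations of three projectors. This also gives a squared training loss whose excess risk controls null-exposure regret.

Third, we show that **the threshold survives two changes of model**. With equal weights, regret is constant for two heads and of order $1/(nd)$ from three heads onward (Theorem 2). If the action menu is known in advance and may be large, the regret of one head still approaches $1/2$ in high dimension, and that of two heads stays bounded away from zero (Theorem 3).

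## 2 RELATED WORK

**Epistemic prediction and decision-focused forecasts.** Our cost, decision target, and plug-in rule come from Anonymous (2027, Section 3). Decision-focused learning judges a forecast by the decisions it induces (Elmachtoub & Grigas, 2022). For some two-stage stochastic programs, one suitably biased scenario already gives an optimal decision (Homem-de-Mello et al., 2024). We borrow the idea that useful scenarios need not be likely ones. Here the same scenarios must serve every query direction, and we determine their optimal number.

**Combinations of projectors.** The closest result is that of Choi & Wu (1990). Every $d\times d$ positive contraction is a convex combination of $\lfloor\log_2d\rfloor+2$ projectors, and this number is sharp. Their theorem gives a lossless predictor with logarithmically many heads, which we reduce to three. Nakamura (1984) writes every Hermitian matrix as a linear combination of four projectors, with signed and unnormalized coefficients. Our construction uses a device familiar from this literature: pairing eigenvalues through telescoping partial sums. Fillmore (1969) identifies the trace and rank conditions for sums of arbitrarily many projectors. Kruglyak et al. (2002) show that the scalars representable as sums of $n$ projectors contain an interval only when $n\ge5$. We work near a nonscalar matrix, where three suffice.

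**Eigenvalues of sums.** The equal-weight upper bound uses the solution of Horn's problem (Klyachko, 1998; Knutson & Tao, 1999; Fulton, 2000). Bownik et al. (2015) apply this theory to sums of projectors that equal a scalar matrix. We apply it to all integer-trace matrices in a ball whose radius does not shrink with dimension.

## 3 HOW MANY GEOMETRIES A DECISION NEEDS

Let $d\ge2$ and $\epsilon\in(0,1)$. Matrices are real and symmetric, projectors are orthogonal, and eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$. We write $X[g]=g^\top Xg$, and $\|X\|$ denotes the spectral norm. Scalar functions act on matrices through their eigenvalues.

For a geometry $\Gamma\succeq0$, the null-exposure kernel $K_\epsilon(\Gamma)$ projects onto the eigenspaces with eigenvalue at most $\epsilon\lambda_1(\Gamma)$. Given a history $H$, action $a$ has a random geometry $\Gamma^a$. Its expected cost for a unit query $g$ is $M^a[g]$, where

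$$M^a=\mathbb E[K_\epsilon(\Gamma^a)\mid H]\in\mathcal M,\qquad \mathcal M=\{M:0\preceq M\preceq I\}.\tag{1}$$

Every projector $P$ equals $K_\epsilon(I-P)$. Every $M\in\mathcal M$ therefore arises in Eq. (1): take $\Gamma=I-\mathbf 1\{M>U\}$ with $U$ uniform on $(0,1)$. This is the information matrix of the Gaussian sensor $Y\sim\mathcal N(\Gamma x,I)$, and its eigenvalues are all zero or one.

An $n$-head predictor outputs geometries $\widehat\Gamma^a_1,\dots,\widehat\Gamma^a_n\succeq0$ and probability weights $w^a$. Its plug-in cost matrix is

$$\widehat M^a=\sum_{i=1}^n w_i^aK_\epsilon(\widehat\Gamma^a_i)\in\mathcal S_n,\tag{2}$$

where $\mathcal S_n$ is the set of convex combinations of $n$ projectors. EFO has $n=1$.

Given a nonempty menu $S$ of actions and a query $g$, the agent selects the action $\widehat a\in S$ minimizing $\widehat M^a[g]$. Ties go to the smallest index. The regret is

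$$\operatorname{reg}(S)=\sup_{\|g\|=1}\Big(M^{\widehat a}[g]-\min_{a\in S}M^a[g]\Big).\tag{3}$$

**Definition 1 (Irreducible regret).** Let the suprema below range over lists $(M^a)_{a\in\mathcal A}$ of at most $A$ matrices in $\mathcal M$. Define

$$R_n(d,A)=\sup_{(M^a)}\ \inf_{\widehat M^a\in\mathcal S_n}\ \max_{\emptyset\ne S\subseteq\mathcal A}\operatorname{reg}(S),\qquad F_n(d,A)=\sup_{(M^a)}\ \inf_{\widehat M^a\in\mathcal S_n}\operatorname{reg}(\mathcal A).\tag{4}$$

Write $\bar R_n$ and $\bar F_n$ when all weights must equal $1/n$.

In both criteria the predictor sees the whole list before predicting. The maximum in $R_n$ can be restricted to pairs, matching the pairwise comparisons of Anonymous (2027, Section 5.3). The quantity $F_n\le R_n$ concerns a menu fixed in advance.

For the ridge kernel $(\Gamma+\rho I)^{-1}$, one head is enough, since the prediction $\widehat\Gamma=(\mathbb E[(\Gamma+\rho I)^{-1}\mid H])^{-1}-\rho I\succeq0$ reproduces every expected cost. Null exposure behaves differently.

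**Theorem 1 (One, two, and three heads).**

*(i) If $A\ge3$, then $R_1(d,A)=1/2$.*

*(ii) If $d\ge4$ and $A\ge6$, then $R_2(d,A)=1/4$.*

*(iii) There is a matrix $B$, depending only on $d$, such that*

$$B+\tfrac1{54}M\in\mathcal S_3\qquad\text{for every }M\in\mathcal M.\tag{5}$$

*Hence $R_n(d,A)=0$ for all $n\ge3$ and all $A$.*

The upper bounds in (i) and (ii) store one binary digit of each eigenvalue in each head. This suggests a regret of $2^{-n}$, a pattern that part (iii) breaks. The reason is that two projectors always decompose into common blocks of size at most two, which forces a symmetry on the spectrum of their mixture. Three projectors need not decompose in this way.

An unweighted ensemble faces a further obstruction, because a sum of projectors has integer trace. From three heads onward, this obstruction determines the order of the regret.

**Theorem 2 (Equal weights).**

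*(i) If $A\ge4$, then $\bar R_2(d,A)=1/3$.*

*(ii) If $n\ge3$, $d\ge3$, and $A\ge2$, then*

$$\frac1{2nd+1}\le\bar F_n(d,A)\le\bar R_n(d,A)\le\frac{48}{nd}.$$

*(iii) If $n\ge12$, $d\ge48$, and $A\ge(n-2)d+4$, then*

$$\frac1{(n-2)d+3}\le\bar R_n(d,A)\le\frac1{(n-11)d-1}.$$

The two bounds in (iii) have the same leading constant as $n$ grows. All upper bounds in Theorems 1 and 2 treat each action separately and allow arbitrary tie-breaking.

With a fixed menu, a predictor may ignore dominated actions, so new lower bounds are needed.

**Theorem 3 (Fixed menus).**

*(i) If $d\ge3$, then $F_1(d,2)=1/3$.*

*(ii) If $A\ge d+1$, then $\frac12-d^{-1/2}\le F_1(d,A)\le\frac12$.*

*(iii) There is an absolute constant $\eta_0>0$ such that $F_2(d,A)\ge\eta_0$ whenever $d\ge37$ and $A\ge38$.*

Appendices B–D prove the three theorems.

## 4 THREE-HEAD FORWARD MODEL

This section constructs the predictor in Eq. (5) for $d\ge3$. Appendix B.2 verifies each step and treats $d=2$.

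### 4.1 Shared Offset

Split the coordinates into $m=\lfloor d/3\rfloor$ blocks. All have size three, except possibly one of size four or five. A block of size $b=3,4,5$ receives, respectively, the base list

$$(\tfrac32,1,\tfrac12),\qquad(\tfrac32,1,\tfrac12,0),\qquad(2,\tfrac32,1,\tfrac12,0).\tag{6}$$

Let $C$ be the diagonal matrix obtained by adding $1/b$ to each entry of each block's list. Set

$$h=\tfrac1{36},\qquad B=\tfrac13(C-hI),\qquad X=C+h(2M-I).$$

Then $\|X-C\|\le h$ and $X/3=B+M/54$.

### 4.2 Projector Decoder

**Balance the blocks.** Match the eigenvalues of $X$ to the entries of $C$ in sorted order. This divides an orthonormal eigenbasis of $X$ into blocks. Let $\delta_j$ be the sum of the eigenvalues in block $j$ minus the sum of its entries of $C$, and let $\tau$ be the mean of the $\delta_j$. Order the blocks and choose $z_0,\dots,z_m$ so that

$$z_j-z_{j-1}=\delta_j-\tau,\qquad z_m=z_0,\qquad |z_j-\tfrac12|\le5h.\tag{7}$$

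**Remove one projector.** In the base list of block $j$, replace the entries $(\frac32,1,\frac12)$ by $(1+z_j,\,1+\tau,\,1-z_{j-1})$. Call the resulting list $y$. Let $x_1>\dots>x_b$ be the eigenvalues of $X$ in this block. In the corresponding eigenbasis, define a vector $v$ by

$$v_i^2=\frac{\prod_k(x_i-y_k)}{\prod_{k\ne i}(x_i-x_k)}.\tag{8}$$

Let $P_3$ be the sum of the matrices $vv^\top$ over all blocks.

**Split the remainder.** The spectrum of $X-P_3$ consists of pairs $1\pm z_j$ and single values from $\{0,1+\tau,2\}$. Each pair is realized by two lines in a plane. This gives projectors $P_1,P_2$ with

$$X=(1+\tau)P_1+(1-\tau)P_2+P_3.\tag{9}$$

The model outputs the positive definite geometries $\widehat\Gamma_i=I-P_i+\frac\epsilon2P_i$ with weights $(1+\tau,1-\tau,1)/3$. Every weight lies between $1/4$ and $2/5$.

### 4.3 Training Target and Regret Bound

The offset is independent of $M$, so it can be added directly to each teacher label. Define

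$$\mathcal L^a(Y)=\mathbb E\Big[\big\|Y-B-\tfrac1{54}K_\epsilon(\Gamma^a)\big\|_{\mathrm F}^2\ \Big|\ H\Big].$$

**Corollary 1 (Regret from excess risk).** *For predictions $\widehat M^a\in\mathcal S_3$, let $\mathcal E^a=\mathcal L^a(\widehat M^a)-\min_{Y\in\mathcal S_3}\mathcal L^a(Y)$. Every menu $S$ satisfies*

$$\operatorname{reg}(S)\le108\max_{a\in S}\sqrt{\mathcal E^a}.$$

The bound needs no eigengap. It vanishes at the population optimum even when the future geometry is random.

## 5 A FOUR-DIMENSIONAL INSTANCE

### 5.1 Six Actions Defeat Two Heads

Table 1 lists the instance behind Theorem 1(ii). The actions form four tiers, and each tier is cheaper than the previous one by at least $1/4$ in every direction. Within each middle tier, the better action depends on the query. Appendix B.1 shows that two heads cannot respect both requirements.

Table 1: Diagonal cost matrices on which every two-head predictor has pairwise regret at least $1/4$.

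| Tier | Action $a$ | Diagonal of $4M^a$ |
|---|---|---|
| 1 | 1 | $(4,4,4,4)$ |
| 2 | 2 | $(3,3,3,2)$ |
| 2 | 3 | $(3,3,2,3)$ |
| 3 | 4 | $(2,1,1,1)$ |
| 3 | 5 | $(1,2,1,1)$ |
| 4 | 6 | $(0,0,0,0)$ |

### 5.2 Three Heads Preserve Every Comparison

For $d=4$ there is one block, and Eq. (9) becomes

$$\operatorname{diag}(31,22,13,4)+M=(16+\operatorname{tr}M)P_1+(20-\operatorname{tr}M)P_2+18P_3.$$

The projectors have ranks $2,1,1$, and the coefficients always sum to 54. Thus three geometries of effective ranks $2,3,3$ can stand in for any four-dimensional predictive law in every null-exposure decision.

## 6 DISCUSSION AND CONCLUSION

Better training alone cannot bring the worst-case null-exposure regret of a point predictor to zero. A second weighted head halves the optimal pairwise regret, and a third removes it. The three heads encode decisions, and should not be read as samples from the predictive law.

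The lower bounds concern deterministic plug-in rules. They do not apply to a model that outputs $M^a$ directly, and they make no claim about average regret in a particular environment. The lower bounds of Theorem 1 use one action with zero information. Multiplying all costs by $1-1/d$ allows positive definite geometries throughout and reduces those bounds by the same factor (Appendix B.3). The explicit decoder need not be continuous in $M$. A smooth decoder exists, but we prove this only with a scale that depends on $d$. The exact fixed-menu regret of two heads and the largest possible scale in Eq. (5) remain open.

## AI USE STATEMENT

An AI system produced the results and the text. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

No claim depends on experiments. Beyond standard linear algebra and analysis, the proofs use the two-projector decomposition, the S-lemma, and the solution of Horn's problem. Each is stated before use.

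## A PROJECTOR AND COMPARISON LEMMAS

**Lemma 1 (Rounding).** *We have $R_n\le2^{-n}$ and $\bar R_n\le1/(n+1)$.*

*Proof.* For an integer $L\ge2$, let $N^a=\min(\lfloor LM^a\rfloor,L-1)$. Then $0\preceq M^a-N^a/L\preceq I/L$. Hence $N^a[g]\le N^b[g]$ implies $M^a[g]-M^b[g]\le1/L$. Predict $N^a/(L-1)$. For $L=2^n$, the binary expansion of $N^a$ places this matrix in $\mathcal S_n$. For $L=n+1$, it is the average of the projectors $\mathbf 1\{N^a\ge i\}$, $1\le i\le n$. □

**Lemma 2 (Dominance).** *Suppose every menu has regret less than $\eta$. If $a<b$ and $M^a-M^b\succeq\eta I$, then $\widehat M^a\succ\widehat M^b$.*

*Proof.* Otherwise some query selects $a$ from $\{a,b\}$ and incurs regret at least $\eta$. □

**Lemma 3 (Two-head spectra).** *The ordered spectrum of $wP+(1-w)Q\in\mathcal S_2$ has the form*

$$\big(\underbrace{1,\dots,1}_{k_1},\ \tfrac12+s_1,\dots,\tfrac12+s_q,\ \mu,\dots,\mu,\ \tfrac12-s_q,\dots,\tfrac12-s_1,\ \underbrace{0,\dots,0}_{k_0}\big),\tag{10}$$

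*where $\mu\in\{w,1-w\}$ and any group may be empty. In particular, a nonscalar $X\in\mathcal S_2$ with $0\prec X\prec I$ satisfies $\lambda_1(X)+\lambda_d(X)=1$.*

*Proof.* We may assume $0<w<1$. By the two-projector decomposition (Halmos, 1969), $\mathbb R^d$ is an orthogonal sum of lines and planes invariant under $P$ and $Q$, with both projectors of rank one on each plane. On a line, the mixture has an eigenvalue in $\{0,w,1-w,1\}$. On a plane where the two ranges meet at angle $\phi$, it has trace one and determinant $w(1-w)\sin^2\phi$. Its eigenvalues there are $\frac12\pm s$ with $s\ge|w-\frac12|$.

Pair as many of the values $w$ and $1-w$ as possible. The unpaired ones are all equal and lie between the two members of every pair. This gives Eq. (10). For the last claim, $k_0=k_1=0$ and $q\ge1$. □

We use the **S-lemma** (Pólik & Terlaky, 2007) in the following form. If $U$ has a positive eigenvalue and $U[g]>0$ implies $V[g]\ge0$, then $V\succeq cU$ for some $c\ge0$. The usual statement assumes the implication for $U[g]\ge0$. This follows by continuity: choose $u$ with $U[u]>0$ and $u^\top Ug\ge0$, and consider $g+tu$ as $t\downarrow0$.

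**Lemma 4 (Two actions).** *Let $M^1=z(I-e_1e_1^\top)$ and $M^2=e_1e_1^\top$, where $0<z\le1$. Suppose predictions in $\mathcal M$ have regret $\eta<z$. Put $Z=M^1-M^2$ and $W=\widehat M^1-\widehat M^2$. Then $Z[g]>\eta$ implies $W[g]>0$ for unit $g$, and*

$$cW\preceq Z+\eta I\qquad\text{for some }c\ge1-\eta.\tag{11}$$

*Proof.* If $Z[g]>\eta$, action 2 must be selected, so $W[g]>0$. Such queries exist because $z>\eta$. Conversely, $W[g]>0$ selects action 2 and so implies $(Z+\eta I)[g]\ge0$. The S-lemma gives the matrix inequality with $c\ge0$. Evaluating it at $e_1$ gives $-c\le cW[e_1]\le\eta-1$. □

## B WEIGHTED HEADS

### B.1 One and Two Heads

*Proof of Theorem 1(i) and (ii).* Lemma 1 gives both upper bounds.

For (i), take the list $(I,I/2,0)$. If the regret is below $1/2$, Lemma 2 gives $\widehat M^3\prec\widehat M^2\prec\widehat M^1$. Then $0\prec\widehat M^2\prec I$, which no projector satisfies.

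For (ii), use Table 1, repeating the last coordinate when $d>4$. Suppose the regret is below $1/4$. Lemma 2 gives

$$\widehat M^6\prec\widehat M^b\prec\widehat M^a\prec\widehat M^1\qquad(a\in\{2,3\},\ b\in\{4,5\}).$$

If $\widehat M^2$ and $\widehat M^3$ were both scalar, the choice between them would not depend on the query. One of $e_3,e_4$ would then incur regret $1/4$. So some $\widehat M^a$ with $a\in\{2,3\}$ is nonscalar. The queries $e_1,e_2$ similarly give a nonscalar $\widehat M^b$ with $b\in\{4,5\}$.

Both matrices lie strictly between $0$ and $I$. By Lemma 3, both have $\lambda_1+\lambda_d=1$. This contradicts $\widehat M^b\prec\widehat M^a$. □

### B.2 Three Heads

*Proof of Theorem 1(iii).* For $d=2$, take $B=0$. Any matrix in $\mathcal M$ is a convex combination of $0$, the projector onto a top eigenvector, and $I$.

For $d\ge3$, we verify Section 4.2. By Weyl's inequality, each eigenvalue of $X$ is within $h$ of its matched entry of $C$. Thus $|\delta_j|\le5h$ and $|\tau|\le5h$.

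The numbers $u_j=\delta_j-\tau$ sum to zero. The interval $J=[\min_ju_j,\max_ju_j]$ contains zero and has length at most $10h$. Order the blocks greedily. When the current partial sum is positive, take an unused negative term, and otherwise take an unused nonnegative term. Such a term exists because the total is zero, and every partial sum stays in $J$. Translating the midpoint of $J$ to $1/2$ gives Eq. (7).

Now fix a block of size $b$. Its entries of $C$ interlace its base list, with alternating gaps $1/b$ and $1/2-1/b$. Both gaps are at least $1/6$. Each $x_i$ differs from its entry of $C$ by at most $h$, and each $y_i$ differs from its base value by at most $5h$. Since $6h=1/6$,

$$x_1\ge y_1\ge x_2\ge\dots\ge x_b\ge y_b.$$

The $x_i$ are distinct, since consecutive ones differ by at least $1/2-2h$. Moreover,

$$\sum_ix_i-\sum_iy_i=1+\delta_j-(z_j-z_{j-1}+\tau)=1.$$

Interlacing makes the right side of Eq. (8) nonnegative. The characteristic polynomial of $\operatorname{diag}(x)-vv^\top$ is

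$$\prod_k(t-x_k)+\sum_iv_i^2\prod_{k\ne i}(t-x_k).$$

It agrees with $\prod_k(t-y_k)$ at the $b$ points $x_i$. Both are monic of degree $b$, so they are equal. Comparing traces gives $\|v\|=1$. The blocks are orthogonal, so $P_3$ is a projector. Since $z_m=z_0$, the spectrum of $X-P_3$ is as stated in Section 4.2.

Choose an orthonormal eigenbasis of $X-P_3$. On the plane belonging to a pair $1\pm z_j$, take unit vectors $p,q$ at an angle $\phi$ satisfying

$$(1-\tau^2)\sin^2\phi=1-z_j^2.$$

This is possible because $|\tau|\le5/36<13/36\le z_j<1$. The matrix $(1+\tau)pp^\top+(1-\tau)qq^\top$ has trace 2 and determinant $1-z_j^2$. After a common rotation of $p$ and $q$, it equals $X-P_3$ on that plane. Set $P_1=pp^\top$ and $P_2=qq^\top$ there.

On the remaining eigenvectors, with eigenvalues $0$, $1+\tau$, or $2$, set $(P_1,P_2)$ to $(0,0)$, $(1,0)$, or $(1,1)$, respectively. This proves Eq. (9). No $P_i$ equals $I$, so $K_\epsilon(\widehat\Gamma_i)=P_i$.

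Finally, $\widehat M^a-\widehat M^b=(M^a-M^b)/54$ for all $a,b$, so the regret is zero. □

*Proof of Corollary 1.* The unrestricted minimizer of $\mathcal L^a$ is $B+M^a/54$, which lies in $\mathcal S_3$. Hence $\mathcal E^a=\|\widehat M^a-B-M^a/54\|_{\mathrm F}^2$. If $\widehat M^a[g]\le\widehat M^b[g]$, then $M^a[g]-M^b[g]\le54(\sqrt{\mathcal E^a}+\sqrt{\mathcal E^b})$. □

### B.3 Positive Definite Instances and Smooth Decoders

Multiplying all true cost matrices by $1-1/d$ multiplies every regret by the same factor and makes their traces at most $d-1$. The polytope $\{x\in[0,1]^d:\sum_ix_i\le d-1\}$ has only zero–one vertices. Each rescaled cost matrix is therefore a mixture of projectors $P\ne I$. These arise from the positive definite geometries $I-P+\frac\epsilon2P$.

For smoothness, consider the map $(w,P_1,P_2,P_3)\mapsto\sum_iw_iP_i$, with $w$ in the open simplex. Its domain is a finite union of smooth manifolds, and its image has nonempty interior by Appendix B.2. By Sard's theorem, some point of the image is a regular value. The map then has a smooth right inverse on a ball. This ball contains $B'+c'\mathcal M$ for some $B'$ and $c'>0$ depending on $d$.

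## C EQUAL WEIGHTS

### C.1 A Ball of Sums of Projectors

For a $k$-element set $K\subseteq\{1,\dots,d\}$, define

$$\omega(K)=\sum_{j\in K}j-\frac{k(k+1)}2=\#\{(i,j):i\in K,\ j\notin K,\ j<i\}.$$

We use the following consequence of **the solution of Horn's problem**. See Fulton (2000, Theorems 1 and 3 and Section 10) for the real case and for several summands.

Let $\alpha^1,\dots,\alpha^n,\gamma\in\mathbb R^d$ be nonincreasing, with $\sum_j\gamma_j=\sum_{s,i}\alpha_i^s$. Suppose

$$\sum_{j\in K}\gamma_j\le\sum_{s=1}^n\sum_{i\in I_s}\alpha_i^s\tag{12}$$

for all sets $I_1,\dots,I_n,K$ of a common size $1\le k<d$ with $\omega(K)=\sum_s\omega(I_s)$. Then there are real symmetric matrices with spectra $\alpha^1,\dots,\alpha^n$ whose sum has spectrum $\gamma$. The published theorem requires Eq. (12) only for a subfamily of these tuples.

We choose a center with equally spaced eigenvalues, so that its eigenvalue sums depend on $K$ only through $k$ and $\omega(K)$.

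**Lemma 5.** *Let $n\ge3$ and $d\ge48$. Let $D$ be diagonal with entries $D_{jj}=n/2+(d+1-2j)/d$. Every symmetric $X$ with integer trace and $\|X-D\|\le n/24$ is a sum of $n$ projectors.*

*Proof.* Write $\gamma_j=\lambda_j(X)=D_{jj}+y_j$. Weyl's inequality gives $|y_j|\le n/24$. Let $\bar y$ be the mean of the $y_j$. Choose integers $r_s$ that sum to $\operatorname{tr}X$ and are within one of $\operatorname{tr}X/n$. With $p_s=r_s/d$,

$$\sum_sp_s=\frac n2+\bar y,\qquad |1-2p_s|\le\frac1{12}+\frac2d\le\frac18.$$

Let $\alpha^s$ consist of $r_s$ ones followed by zeros. Fix a tuple as in Eq. (12), and put

$$k_s=|I_s\cap\{1,\dots,r_s\}|,\qquad x=k/d,\qquad t_s=k_s/d-p_sx.$$

The bounds $\max(0,k+r_s-d)\le k_s\le\min(k,r_s)$ give $|t_s|\le\frac9{16}\min(x,1-x)$. Counting pairs with $j\le r_s<i$ gives $\omega(I_s)\ge(k-k_s)(r_s-k_s)$. We also have

$$\sum_{j\in K}(d+1-2j)=k(d-k)-2\omega(K),\qquad \frac1d\sum_{j\in K}(y_j-\bar y)\le\frac n{12}\,x(1-x).$$

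For the last inequality, the left side is $x(1-x)$ times the difference between the means of $y$ on $K$ and on its complement. Combining these facts yields

$$\frac1d\Big(\sum_sk_s-\sum_{j\in K}\gamma_j\Big)\ge\sum_sT_s-\Big(1+\frac n{12}\Big)x(1-x),\tag{13}$$

where

$$\begin{aligned}T_s&=t_s+2\big(x(1-p_s)-t_s\big)\big(p_s(1-x)-t_s\big)\\&=2p_s(1-p_s)x(1-x)+t_s(1-2p_s)(1-2x)+2t_s^2.\end{aligned}$$

Since $|1-2x|\le\max(x,1-x)$,

$$T_s\ge\Big(\frac{63}{128}-\frac9{128}\Big)x(1-x)=\frac{27}{64}\,x(1-x).$$

The right side of Eq. (13) is therefore at least $(65n/192-1)x(1-x)$, which is positive for $n\ge3$. Thus Eq. (12) holds, and some sum of $n$ projectors has the spectrum of $X$. An orthogonal conjugation completes the proof. □

### C.2 Regret Bounds

*Proof of Theorem 2, upper bounds.* Lemma 1 covers (i), and also (ii) when $d<48$. Let $d\ge48$.

Suppose that every integer-trace matrix between $D_0$ and $D_0+\ell I$ is a sum of $n$ projectors, where $\ell>1/d$. Predict

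$$\widehat M^a=\tfrac1n\big(D_0+(\ell-1/d)M^a+u_aI\big),$$

choosing $u_a\in[0,1/d)$ so that $n\widehat M^a$ has integer trace. This is an average of $n$ projectors. If $\widehat M^a[g]\le\widehat M^b[g]$, then $(\ell-1/d)(M^a-M^b)[g]\le1/d$. The regret is thus at most $1/(\ell d-1)$.

Lemma 5 provides $\ell=n/12$. The resulting bound $12/(nd-12)$ is at most $48/(nd)$, proving (ii).

For (iii), let $D_0$ be the lower endpoint for twelve projectors, whose interval has length one. Suppose $0\preceq Y\preceq(n-11)I$ and $D_0+Y$ has integer trace. The matrix $N=\min(\lfloor Y\rfloor,n-12)$ is a sum of $n-12$ projectors, and $0\preceq Y-N\preceq I$. Hence $D_0+Y-N$ is a sum of twelve projectors, and we may take $\ell=n-11$. □

*Proof of Theorem 2, lower bounds.* Let $n\ge2$ and $L=(n-2)d+3$. Take the $L+1$ actions with costs $(1-j/L)I$, for $j=0,\dots,L$. If the regret is below $1/L$, Lemma 2 makes the predictions strictly decreasing. The $L-1$ interior matrices $n\widehat M^a$ then have distinct integer traces and lie strictly between $0$ and $nI$.

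A positive definite sum of projectors has trace at least $d$, because their ranges span $\mathbb R^d$. Applying this also to the complementary projectors puts the traces in $[d,(n-1)d]$. That interval contains only $L-2$ integers, a contradiction. This proves the lower bounds in (i) and (iii).

For (ii), let $\eta_1=1/(2nd+1)$ and $z=(1+d\eta_1)/(d-1)\in(\eta_1,1]$. Suppose the instance of Lemma 4 has regret $\eta<\eta_1$. Every $g\in\{\pm d^{-1/2}\}^d$ has $Z[g]=\eta_1$, so $W[g]>0$. Averaging over these queries gives $\operatorname{tr}W>0$, and integrality gives $\operatorname{tr}W\ge1/n$. Taking traces in Eq. (11), we obtain $(1-\eta)/n\le d(\eta_1+\eta)$. Hence $1<(2nd+1)\eta_1=1$, a contradiction. □

## D FIXED MENUS

### D.1 One Head

*Proof of Theorem 3(i).* For the upper bound, put $Z=M^1-M^2$ and predict $\widehat M^1=\mathbf 1\{Z>1/3\}$ and $\widehat M^2=\mathbf 1\{Z<-1/3\}$. Their difference $W$ satisfies $\|Z-\frac23W\|\le1/3$. Choosing by the sign of $W[g]$ therefore loses at most $1/3$.

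For the lower bound, use Lemma 4 with $z=1/3$ and suppose $\eta<1/3$. Then $W$ is positive definite on $e_1^\perp$. It has at least two positive eigenvalues and at most one negative eigenvalue. Lemma 3, applied to $(W+I)/2=\frac12\widehat M^1+\frac12(I-\widehat M^2)$, pairs each eigenvalue of $W$ in $(0,1)$ with its negative. Hence $\lambda_1(W)=1$. Equation (11) now gives $1-\eta\le c\le1/3+\eta$, a contradiction. □

*Proof of Theorem 3(ii).* Lemma 1 gives the upper bound. For the lower bound, take $M^j=I-e_je_j^\top$ for $j\le d$ and $M^{d+1}=I/2$. Let $P=\widehat M^{d+1}$ have rank $r$.

Suppose $r\ge\sqrt d$. A vertex of the $r$-dimensional polytope $\operatorname{range}(P)\cap[-1,1]^d$ has at least $r$ coordinates equal to $\pm1$. Normalizing it gives a query with $P[g]=1$ and $\max_jg_j^2\le1/r$. The last action is not selected, and the regret is at least $1/2-1/r\ge1/2-d^{-1/2}$.

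Suppose $r<\sqrt d$. If some $\widehat M^j$ with $j\le d$ vanishes on $\ker P$, then $\widehat M^j\preceq P$ and the last action is never selected. The query $d^{-1/2}(1,\dots,1)$ then incurs regret $1/2-1/d$.

Otherwise the last action is the unique predicted minimizer on a dense set of unit vectors in $\ker P$. Choose $j$ with $P_{jj}\le r/d$, and let $g$ be the normalization of $(I-P)e_j$. Then $g\in\ker P$ and $M^j[g]=P_{jj}$. Approaching $g$ within the dense set shows that the regret is at least $1/2-r/d\ge1/2-d^{-1/2}$. □

### D.2 Two Heads

*Proof of Theorem 3(iii).* We first force the predictions to be nearly affine in the true costs, and then apply Lemma 3.

**The instance.** Write $\mathbb R^d=\mathbb R^3\oplus H_0\oplus H_1$, with $\dim H_0,\dim H_1\ge17$. Let $\Pi$ project onto $H_0\oplus H_1$, and let $\Pi_1$ project onto $H_1$. Enumerate the pairs $(j,\sigma)\in\{0,\dots,18\}\times\{0,1\}$ as actions $a=1,\dots,38$. Fix unit vectors $v_a\in\mathbb R^3$, any three of which are linearly independent. With $\theta=10^{-3}$, define

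$$N^a=\frac j{40}\Pi+\frac\sigma2\Pi_1,\qquad M^a=N^a+\theta v_av_a^\top\in\mathcal M.$$

**Small regret forces a nearly affine prediction.** For arbitrary symmetric predictions, set

$$c=\frac{(\widehat M^2-\widehat M^1)[v_2]}{(M^2-M^1)[v_2]}.$$

The denominator is positive. We claim that there is an absolute $\eta_0>0$ such that full-menu regret below $\eta_0$ implies

$$c>0,\qquad\big\|\widehat M^a-\widehat M^1-c(M^a-M^1)\big\|\le\theta c\quad\text{for all }a.\tag{14}$$

It suffices to prove this for the five-dimensional version of the instance, in which $H_0$ and $H_1$ are lines. Indeed, every query lies in a subspace $\mathbb R^3\oplus\mathbb Rh_0\oplus\mathbb Rh_1$ with unit $h_i\in H_i$. Compressing to that subspace gives the five-dimensional instance, leaves $c$ unchanged, and does not increase regret.

Suppose the five-dimensional claim fails along a sequence of predictions whose regret tends to zero. Action 1 is not always optimal, so eventually the predicted matrices are not all equal. Subtract $\widehat M^1$ from each and rescale so that the largest norm is one. Neither the decisions nor the validity of Eq. (14) changes. Pass to limits $W^a$ along a subsequence. If $b$ is the unique true minimizer at $g$, then $b$ is eventually selected, so $W^b[g]\le W^a[g]$ for every $a$.

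Fix $a\ne b$, and put $Z=M^a-M^b$ and $W=W^a-W^b$. The matrix $Z$ is indefinite on $\mathbb R^3$. Choose a unit $p\in\mathbb R^3$ orthogonal to $v_a$ and $v_b$. Then $M^ap=M^bp=0$, while every other action has positive cost at $p$.

If $Z[x]>0$, action $b$ is the unique true minimizer in the direction $p+tx$ for small $t\ne0$. Averaging over $\pm t$ gives $W[p]+t^2W[x]\ge0$. If $Z[x]<0$, the reverse inequality holds. Letting $t\to0$ in both cases gives $W[p]=0$. Thus $Z[x]>0$ implies $W[x]\ge0$, and $Z[x]<0$ implies $W[x]\le0$.

Two applications of the S-lemma give $\alpha Z\preceq W\preceq\beta Z$ with $\alpha,\beta\ge0$. Since $Z$ is indefinite, $\alpha=\beta$. Therefore

$$W^a-W^b=c_{ab}(M^a-M^b),\qquad c_{ab}\ge0.$$

Sum this identity around any triangle of actions. The three matrices $v_av_a^\top$ involved are linearly independent, so the three coefficients agree. All $c_{ab}$ thus have a common value, which is positive by the normalization. Equation (14) then holds far enough along the subsequence, a contradiction.

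**Two heads cannot be nearly affine.** Suppose predictions in $\mathcal S_2$ have regret below $\eta_0$. With $G=\widehat M^1-cM^1$, Eq. (14) gives

$$\|\widehat M^a-G-cN^a\|\le2\theta c.\tag{15}$$

For $t\ge0$, adding $t\Pi$ to a symmetric matrix raises each ordered eigenvalue by at most $t$ and raises the trace by $(d-3)t$. The sum of the eigenvalues at any four fixed indices therefore rises by at least $t$. By Eq. (15), two distinct actions with the same $\sigma$ have such sums differing by at least $c/40-16\theta c>0$.

Now classify the spectra in Eq. (10).

- If $k_0\ge4$, the last four eigenvalues sum to 0.
- If $k_1\ge4$, the first four sum to 4.
- If $k_0,k_1\le3$ and $q\ge2$, the two outer pairs sum to 2. Their indices are determined by $(k_0,k_1)$, which takes 16 values.

This gives 18 types, each occurring at most once for a given $\sigma$. Among the 19 actions with that $\sigma$, one therefore has $k_0,k_1\le3$ and $q\le1$. Its prediction is scalar on a subspace of codimension at most eight.

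Let $\Delta$ be such a prediction for $\sigma=1$ minus such a prediction for $\sigma=0$. It is scalar on a subspace of codimension at most 16. That subspace contains unit vectors $h_0\in H_0$ and $h_1\in H_1$, so $\Delta[h_1]=\Delta[h_0]$. However, Eq. (15) gives

$$\Delta[h_1]-\Delta[h_0]\ge c/2-8\theta c>0.$$

This contradiction proves $F_2(d,A)\ge\eta_0$. □
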